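# Complexity-Theoretic Occam's Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

Occam's razor asks for the shortest program that explains the data. Several versions of this task are NP-hard, and the learning algorithms known to follow from the average-case easiness of NP return hypotheses that are polynomially longer than the target.

In this paper, we show that if NP is easy on average, then *nearly shortest* programs can be learned in polynomial time in the worst case. Given samples produced by any unknown $s$-bit, $t$-time randomized program, our algorithm finds a program of length $s+O(\log(t/\epsilon))$ that runs in time $\mathsf{poly}(t/\epsilon)$ and generates the same distribution up to statistical distance $\epsilon$. When programs may read a public random string, this task is *equivalent* to approximating time-bounded Kolmogorov complexity. In contrast, its noise-tolerant version is feasible if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.

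The algorithm has two components. The first is a polynomial-time next-bit predictor that dominates the time-bounded universal distribution on every string. The second replaces the training data with a synthetic data set that has a short description.

## 1 Introduction

Inductive reasoning has two goals. One is to predict data that has not been seen yet. The other is to state a law, that is, a concise description of the mechanism behind the data. Occam's razor tells us to look for the shortest law, and Solomonoff [Sol64] made this precise by identifying laws with programs. Both goals are attainable with unbounded computation. If samples come from an unknown efficient $s$-bit program, exhaustive search finds a program of at most $s$ bits that generates nearly the same distribution [cf. Yat85; BC91].

Hirahara and Nanashima [HN25] recently showed that the first goal is attainable in polynomial time if time-bounded Kolmogorov complexity can be approximated efficiently. This approximation problem is called GapMINKT, and it is easy whenever NP is easy on average [Hir18; Hir20]. As a consequence, they learn every efficiently samplable distribution. Their hypothesis, however, is the inference algorithm with the training data hard-wired. For $n$-bit samples and accuracy $\epsilon$, it has on the order of $sn/\epsilon^2$ bits. It is as long as the data it should explain.

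**Learning Short Programs.** This leaves the second goal open.

**Question 1.1.** *Suppose that* NP *is easy on average. Given samples from an arbitrary efficient $s$-bit program, can we find in polynomial time an efficient program of length about $s$ that generates nearly the same distribution?*

One might expect this task to be NP-hard, in which case a positive answer would rule out Impagliazzo's Heuristica [Imp95]. Restricting the hypothesis is the standard way to make learning NP-hard [PV88]. Hirahara [Hir22], answering a question of Ko [Ko91], proved that in supervised learning it suffices to restrict the *length* of the hypothesis, even approximately.

Nor can one simply learn a long hypothesis and then compress it. Nearly shortest programs for an explicitly given string can indeed be found if NP is easy on average [Hir18; Hir20]. But a learned hypothesis contains sampling noise, which is incompressible. We must find a *different* hypothesis, in an exponentially large space, that is both short and accurate.

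**Question 1.2.** *Which assumption characterizes the complexity of learning short programs for distributions? What separates this task from* NP*-hard ones?*

## 2 Our Results

We answer Question 1.1 affirmatively, with an additive logarithmic overhead (Section 2.1). We then answer Question 1.2 by two exact characterizations (Sections 2.2 and 2.3).

### 2.1 Occam's Razor in Heuristica

An *$(s,t)$-sampler* for a distribution $\mu$ over $\{0,1\}^n$ is a randomized program of at most $s$ bits that always halts within $t$ steps and whose output has distribution $\mu$. We assume $n,s\le t$, and write $\Delta$ for total variation distance.

**Definition 2.1** (Occam learner). *An* Occam learner *is a randomized algorithm that receives $n,s,t$, an accuracy $\epsilon\in(0,1/2]$, and independent samples from any distribution $\mu$ that has an $(s,t)$-sampler. It runs in time $\mathsf{poly}(t/\epsilon)$ and, with probability at least $2/3$, outputs an*

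$$\big(s+O(\log(t/\epsilon)),\ \mathsf{poly}(t/\epsilon)\big)\text{-sampler}$$

*for a distribution $h$ with $\Delta(h,\mu)\le\epsilon$. The hidden constants do not depend on $\mu$.*

*A* public-coin *Occam learner is defined in the same way, except that the learner and its output program may both read a uniformly random string $\omega$ of length $\mathsf{poly}(t/\epsilon)$. This string is independent of the samples, and the success probability includes its choice.*

Our main theorem is the following.

**Theorem 2.1.** *If $\mathsf{DistNP}\subseteq\mathsf{AvgP}$, then there is an Occam learner that uses*

$$O\big((s+\log(t/\epsilon))^2/\epsilon^2\big)$$

*samples. Moreover, the next-bit probabilities of the learned distribution can be computed exactly from the output in time $\mathsf{poly}(t/\epsilon)$.*

Thus the length of the learned law depends only logarithmically on the accuracy and on the length of a sample. The theorem also applies to supervised learning.

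**Corollary 2.1.** *Assume $\mathsf{DistNP}\subseteq\mathsf{AvgP}$. Let $f\colon\{0,1\}^n\to\{0,1\}$ be computed by an $s_f$-bit program in time $t$, and let $\mathcal D$ have an $(s_{\mathcal D},t)$-sampler. From random examples $(x,f(x))$ with $x\sim\mathcal D$, one can find, with probability at least $2/3$, a program of length*

$$s_f+s_{\mathcal D}+O(\log(t/\epsilon))$$

*that computes $f$ with error at most $\epsilon$ under $\mathcal D$. The learner and the program both run in time $\mathsf{poly}(t/\epsilon)$.*

Under the uniform distribution the length is $s_f+O(\log(t/\epsilon))$. Removing the term $s_{\mathcal D}$ in general would solve the NP-hard problem of [Hir22].

### 2.2 A Characterization by GapMINKT

We use the formulation of GapMINKT in [HN25]. The statement $\mathrm{GapK^t}\text{-vs-K}\in\mathsf{prBPP}$ means that, for some constant $c$, a randomized polynomial-time algorithm given $(x,1^s,1^t)$ distinguishes $\mathrm K^t(x)\le s$ from $\mathrm K(x)>s+c\log(t|x|)$.

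Our characterization includes a polynomial-time form of Solomonoff's prior. Let $\mathrm Q^t$ be the *$t$-time-bounded universal distribution*: the output of the universal machine after $t$ steps on a uniformly random $t$-bit program.

**Definition 2.2** (Universal predictor). *Consider a deterministic $\mathsf{poly}(t)$-time algorithm that receives $t\ge2$, a length $N\le t$, a tape $\rho\in\{0,1\}^{\mathsf{poly}(t)}$ and a prefix $y\in\{0,1\}^{<N}$. It outputs a dyadic rational in $(0,1)$, interpreted as the probability that the next bit is $1$. Let $P_\rho$ be the induced distribution over $\{0,1\}^N$. The algorithm is a* universal predictor *if there is a constant $c$ such that, for all $t$ and $N$,*

$$\Pr_\rho\big[\,\forall x\in\{0,1\}^N:\ P_\rho(x)\ge t^{-c}\,\mathrm Q^t(x)\,\big]\ge0.99 .$$

**Theorem 2.2.** *The following are equivalent.*

1. $\mathrm{GapK^t}\text{-vs-K}\in\mathsf{prBPP}$.
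2. *A universal predictor exists.*
3. *A public-coin Occam learner exists.*

The inference guarantee of [HN25] concerns most positions of a typical sequence. Item 2 concerns every sequence, and the *total* log-loss exceeds that of $\mathrm Q^t$ by only $O(\log t)$.

This has a consequence for average-case complexity. Ben-David, Chor, Goldreich and Luby [BCGL92] showed that if one-way functions exist, then some samplable distribution is not dominated by any polynomial-time computable one. In Heuristica the opposite holds.

**Corollary 2.2.** *Assume $\mathsf{DistNP}\subseteq\mathsf{AvgP}$. For every polynomial-time samplable family of distributions $\mathcal D_n$ over $\{0,1\}^n$, there is a family $P_n$ with polynomial-time computable cumulative distribution functions such that $\mathcal D_n(x)\le\mathsf{poly}(n)\cdot P_n(x)$ for all $x$.*

### 2.3 Noise Tolerance and NP-Hardness

Call a learner *tolerant* if, for some constant $C$, its guarantee continues to hold when the samples come from any distribution $\mathcal D$ with $\Delta(\mathcal D,\mu)\le\epsilon/C$.

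**Theorem 2.3.** *The following are equivalent.*

1. $\mathsf{NP}\subseteq\mathsf{BPP}$.
2. *A tolerant Occam learner exists.*
3. *For some constant $\gamma\in(0,1)$, a tolerant public-coin Occam learner exists when the length bound is relaxed to $s+s^{1-\gamma}+O(\log(t/\epsilon))$.*

By Theorems 2.2 and 2.3, the implication $\mathrm{GapK^t}\text{-vs-K}\in\mathsf{prBPP}\Rightarrow\mathsf{NP}\subseteq\mathsf{BPP}$ holds *if and only if* the existence of a public-coin Occam learner implies that of a tolerant one. Proving this would rule out Heuristica.

We leave two quantitative questions open. Our sample complexity is quadratic in $s$, whereas a linear number of samples suffices without the length restriction [HN25]. Also, the learned program may be polynomially slower than the target, so we do not obtain circuits of nearly minimum size.

### 2.4 Related Work

Distribution learning was introduced in [KMRRSS94], and Occam algorithms for PAC learning in [BEHW87]. Worst-case learning from meta-complexity was developed in [CIKK16; HN21; GK23; HN25]; see [GNO26] for a survey. These learners are improper, with hypothesis length polynomial in $s$, $n$ and $1/\epsilon$. Hirahara's search algorithms [Hir18; Hir20] cover the case of Theorem 2.1 in which the sampler is deterministic.

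If one-way functions do not exist, then inference and compression are possible on average [HN23; HLN24]. Those results do not cover worst-case targets. Kabanets and Kolokolova [KK25] characterize chain rules for time-bounded conditional complexity. Goldberg, Hu, Lu, Lyu and Oliveira [GHLLO26] characterize the exclusion of Heuristica for PH by a gap reduction. Theorem 2.3 is similar in spirit, but concerns noise rather than running time.

We use several existing ideas. Our predictor builds on the algorithmic chain rule of [HN25] and on their idea of moving part of the context into an advice string. Its reweighting step is a Doob $h$-transform. Describing a sample by its position in a shared random codebook is the basis of channel simulation [HJMR10]. This has been used to compress neural networks [HPH19], including by training a student on a teacher's synthetic data [FQJIKW26]. Hashing and inversion were used for efficient correlated sampling in [BGH+23]. Finally, our NP-hardness proof follows [Hir22] in attaching long random strings to an instance, so that program length reflects a combinatorial cost.

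## 3 Technical Overview

### 3.1 Replacing the Data by Synthetic Data

Suppose that $P$ is a universal predictor and $\mu$ has an $s$-bit sampler. Then $P(x)\ge2^{-d}\mu^m(x)$ for every sequence $x$ of $m$ samples, where $d=s+O(\log(t/\epsilon))$. After about $d/\epsilon^2$ samples, the prediction of $P$ is close to $\mu$. It therefore suffices to find a good training set with a description of about $d$ bits.

Represent a training set by a string $r\in\{0,1\}^L$ of coins that makes $P$ generate it. For real data, $r$ has min-entropy at least $L-d$. By the leftover hash lemma, a random affine subspace of dimension $d+O(1)$ contains a typical $r$. If the subspace is public, then $r$ can be named with $d+O(1)$ bits.

The real data does not lie in this subspace, and the subspace is too large to search. So we first learn a long but very accurate hypothesis, the *teacher*, which generates training sets that are statistically close to real ones. We then invert the map from the teacher's coins to the coset containing $r$. This is an average-case inversion problem for a *known* circuit, and it is easy under our assumption even though $\mu$ is a worst-case target.

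The result can be checked against the teacher. Hence the subspace may be pseudorandom, which removes the public coins.

### 3.2 Removing the Per-Block Loss from the Chain Rule

In this argument, any excess log-loss of the predictor is added to the length of the program. The method of [HN25] cuts the sequence into many blocks, and their chain rule loses $O(\log t)$ bits per block.

We cut only when the current local predictor is about to assign less probability than the chain rule requires. This event is efficiently recognizable. By making the local predictor more accurate, we can ensure that the event has probability at most $1/B$ *under the predictor's own distribution*, for any polynomial $B$.

We then multiply the weight of the event by about $B$. This increases the total mass by at most a factor of $2$. The reweighted next-bit probabilities can be estimated by running the local predictor forward, and such a simulation works on every prefix.

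Each cut now gains a factor $\Omega(B)$ and loses a factor $t^{a}$. The exponent $a$ comes from the chain rule and does not depend on $B$. Taking $B=8t^a$ cancels the loss of every block except the last.

**Organization of this paper.** Section 4 collects the results we cite. Section 5 constructs the universal predictor, and Section 6 constructs the Occam learner. Section 7 completes the proof of Theorem 2.2. Section 8 proves Theorem 2.3.

## 4 Preliminaries

Logarithms are base 2. For a distribution $P$ over strings of a fixed length, $P(y)$ is the probability that a sample begins with $y$, and $P(b\mid y)=P(yb)/P(y)$. The empty string is denoted by $\Lambda$. We use Pinsker's inequality in the form $\Delta(P,P')\le\sqrt{\mathrm{KL}(P\|P')}$.

We fix an efficient universal machine as in [HN25]. A program that runs a fixed algorithm on a string $\sigma$ and a constant number of integers bounded by $u$ has length $|\sigma|+O(\log u)$. Let $\mathrm Q^{t,z}$ be the universal distribution with auxiliary input $z$. Here $\mathrm Q^{t,z}(y)$ is the probability that the output equals $y$, and $\mathrm q^t(y\mid z)=-\log\mathrm Q^{t,z}(y)$.

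**Proposition 4.1** (Domination [HN25, Proposition 4.4]). *There are a polynomial $p$ and a constant $c$ such that, if a program $\Pi$ samples $\mathcal D$ within $t\ge|\Pi|$ steps, then $\mathrm Q^{p(t)}(x)\ge2^{-c|\Pi|}\mathcal D(x)$ for all $x$.*

We apply this only to programs of logarithmic length.

We say that *optimal generators exist* if there is a $\mathsf{poly}(S)$-time generator with seed length $O(\log S)$ that fools all circuits of size $S$ with error $1/S$.

**Theorem 4.1** ([Hir18; Hir20; BFP05]). *If $\mathsf{DistNP}\subseteq\mathsf{AvgP}$, then $\mathrm{GapK^t}\text{-vs-K}\in\mathsf{prBPP}$ and optimal generators exist.*

The next lemma combines the nonexistence of auxiliary-input one-way functions [HN25, Lemma 4.2] with distributional inversion [IL89].

**Lemma 4.1** (Inversion). *If $\mathrm{GapK^t}\text{-vs-K}\in\mathsf{prBPP}$, then there is a randomized polynomial-time algorithm $\mathsf{Inv}$ with the following property. For every circuit $C$ and every $\eta^{-1}\in\mathbb N$, if $r$ is uniform, then $(C(r),r)$ and $(C(r),\mathsf{Inv}(C,C(r),1^{1/\eta}))$ have distance at most $\eta$.*

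**Lemma 4.2** (Algorithmic chain rule [HN25, Lemma 5.1]). *If $\mathrm{GapK^t}\text{-vs-K}\in\mathsf{prBPP}$, then there are a randomized polynomial-time algorithm $\mathsf{CR}$, a polynomial $\tau$ and a constant $c$ with the following property. Let $y_1,\dots,y_m$ have length at most $n$, let $T\ge m+n$, and let $k_j=\mathsf{CR}(y_1,\dots,y_j,1^T)\in\mathbb N$. With probability $1-\mathsf{negl}(T)$,*

$$k_j\ge\mathrm q^{\tau(T)}(y_j\mid y_{<j})\ \text{ for all } j,\qquad \sum_{j=1}^mk_j\le\mathrm q^T(y_1,\dots,y_m)+cm\log T .$$

**Lemma 4.3** (Leftover hash lemma [HILL99]). *Let $r$ have min-entropy at least $k$. Let $f$ be drawn independently from a family of functions into $\{0,1\}^{k'}$ in which any two distinct inputs collide with probability at most $2^{-k'}$. Then $(f,f(r))$ is within distance $\frac12 2^{(k'-k)/2}$ of $(f,\text{uniform})$.*

**Simultaneous estimation.** Suppose that a randomized polynomial-time algorithm has outputs in $[0,\mathsf{poly}(t)]$ and inputs of length $\mathsf{poly}(t)$. By Hoeffding's inequality and a union bound, one random tape of length $\mathsf{poly}(t/\xi)$ gives, with probability at least $0.999$, estimates of the expected output that are within $\xi$ *on all inputs at once*. We take the number of trials to be a power of two. If optimal generators exist, the same estimates can be computed deterministically by averaging over seeds.

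## 5 Universal Prediction via Look-Ahead

**Theorem 5.1.** *If $\mathrm{GapK^t}\text{-vs-K}\in\mathsf{prBPP}$, then a universal predictor exists. If optimal generators also exist, the predictor needs no tape.*

Fix $N\le t$. We may assume that $t$ is large, because for bounded $t$ the uniform distribution suffices. A *history* is a tuple $z$ of nonempty strings of total length less than $N$. Let $R_z$ be $N$ minus this total length. The tape consists of three independent parts $\rho_1,\rho_2,\rho_3$.

### 5.1 Weights and Local Predictors

**Lemma 5.1.** *There are a constant $a\in\mathbb N$, a bound $T'=\mathsf{poly}(t)$, and numbers $w_z(y)>0$, defined for all histories $z$ and $1\le|y|\le R_z$ and computable from $(z,y,\rho_1)$ in time $\mathsf{poly}(t)$, such that with probability at least $0.999$ over $\rho_1$:*

1. *$w_z(y)\le\mathrm Q^{T',z}(y)$ for all $z$ and $y$.*
2. *For every $x\in\{0,1\}^N$ and every partition $x=y_1\cdots y_m$ into nonempty blocks,*
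$$\prod_{j=1}^m w_{y_{<j}}(y_j)\ge t^{-am}\,\mathrm Q^t(x).$$

*Proof.* Consider the sampler that draws $x\sim\mathrm Q^t$, guesses $m$ and $m-1$ cut positions using $\lceil\log N\rceil$ bits each, and outputs the resulting tuple. It has length $O(\log t)$. By Proposition 4.1, for some $T=\mathsf{poly}(t)$ with $T\ge2N$, every partition of every $x$ satisfies

$$\mathrm q^T(y_1,\dots,y_m)\le\mathrm q^t(x)+O(m\log t).\tag{1}$$

Let $T'=\tau(T)$ and $\kappa(z,y)=\mathbb E[\min\{\mathsf{CR}(z,y,1^T),T'\}]$. By Lemma 4.2, $\mathrm q^{T'}(y\mid z)$ is finite. It is then at most $T'$, since $\mathrm Q^{T',z}$ uses $T'$ random bits. The failure probability in Lemma 4.2 is negligible, so

$$\kappa(z,y)\ge\mathrm q^{T'}(y\mid z)-1,\qquad\sum_j\kappa(y_{<j},y_j)\le\mathrm q^T(y_1,\dots,y_m)+cm\log T+1 .$$

Use $\rho_1$ to estimate all values of $\kappa$ within $1$. Round up and add $2$, obtaining integers $k(z,y)\in[\kappa(z,y)+1,\kappa(z,y)+4]$. Set $w_z(y)=2^{-k(z,y)}$. Item 1 follows from the first inequality, and Item 2 from the second together with (1). □

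Having fixed $a$, let $\theta$ be the power of two in $(\frac1{4N},\frac1{2N}]$, and set

$$B=8t^a,\qquad\eta=\theta/B .$$

For a history $z$, define a distribution $S_z$ over $\{0,1\}^{R_z}$ as follows. Draw a string from $\mathrm Q^{T',z}$, truncate it or pad it with zeros to length $R_z$, and flip each bit independently with probability $\theta$. All next-bit probabilities of $S_z$ lie in $[\theta,1-\theta]$. When the conclusions of Lemma 5.1 hold, every nonempty $y$ with $|y|\le R_z$ satisfies

$$S_z(y)\ge(1-\theta)^N\mathrm Q^{T',z}(y)\ge w_z(y)/2 .\tag{2}$$

**Lemma 5.2.** *There are distributions $\nu_z$ over $\{0,1\}^{R_z}$ whose next-bit probabilities are dyadic, lie in $[\theta,1-\theta]$, and are computable using $\rho_2$ in time $\mathsf{poly}(t)$, such that with probability at least $0.999$ over $\rho_2$, we have $\Delta(\nu_z,S_z)\le\eta$ for all $z$.*

*Proof.* Let $C_{z,i}$ be a circuit that samples from $S_z$ and outputs the first $i$ bits. Given $y$ of length $i<R_z$, run $\mathsf{Inv}$ on $(C_{z,i},y)$ with error $\eta/(2N)$. Let $p_z(y)$ be the probability that the returned coins give a sample of $S_z$ whose bit $i+1$ equals $1$. By Lemma 4.1,

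$$\mathbb E_{y\sim C_{z,i}}\big|p_z(y)-S_z(1\mid y)\big|\le\eta/(2N).$$

Use $\rho_2$ to estimate all values $p_z(y)$ within $\eta/(2N)$. Let $\nu_z(1\mid y)$ be the estimate clipped to $[\theta,1-\theta]$. Clipping does not increase its distance from $S_z(1\mid y)$. Couple $\nu_z$ and $S_z$ bit by bit. The first disagreement occurs at any given position with probability at most $\eta/N$, which proves the lemma. □

Until further notice, fix $\rho_1,\rho_2$ satisfying the conclusions of these two lemmas.

Call a nonempty string $y$ *bad* for $z$ if $\nu_z(y)<w_z(y)/4$. Call $y$ *critical* for $z$ if $|y|<R_z$ and at least one of $y0,y1$ is bad. Both properties can be decided in time $\mathsf{poly}(t)$.

**Lemma 5.3.** *For every history $z$, a sample from $\nu_z$ has a critical prefix with probability at most $1/B$. In particular, $\Lambda$ is not critical.*

*Proof.* Let $F$ be the set of critical strings that have no critical proper prefix. For each $y\in F$, choose a bad child $y^+$. The strings $y^+$ form a prefix-free set. Let $E$ be the event that a sample begins with one of them.

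By (2), $\nu_z(y^+)\le S_z(y^+)/2$. Hence $\nu_z(E)\le S_z(E)-\nu_z(E)\le\eta$. Since $\nu_z(y^+)\ge\theta\,\nu_z(y)$, we obtain $\sum_{y\in F}\nu_z(y)\le\eta/\theta=1/B$. □

### 5.2 Reweighting by Look-Ahead

*Proof of Theorem 5.1.* For $|y|\le R_z$, define

$$g_z(y)=1+B\cdot\Pr_{Y\sim\nu_z}\big[\,Y\text{ has a critical prefix}\ \big|\ Y\text{ begins with }y\,\big].$$

Then $g_z\ge1$, and $g_z(y)=1+B$ when $y$ is critical. By Lemma 5.3, $g_z(\Lambda)\le2$. For $|y|<R_z$,

$$g_z(y)=\sum_{b\in\{0,1\}}\nu_z(b\mid y)\,g_z(yb).\tag{3}$$

For *every* $y$, we can sample $Y$ conditioned on the prefix $y$ by drawing its remaining bits from $\nu_z$. We can then test all prefixes of $Y$ for criticality. So we can use $\rho_3$ to compute estimates $\tilde g_z(y)\in[1,1+B]$ that, with probability at least $0.999$, are all within $1/(8N)$ of $g_z(y)$. Fix such a $\rho_3$. As $g_z\ge1$, the relative error is also at most $1/(8N)$.

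*The predictor.* Its state is a pair $(z,y)$, initially the empty history and $\Lambda$. It assigns to the next bit $b$ the probability

$$\frac{\nu_z(b\mid y)\,\tilde g_z(yb)}{\nu_z(0\mid y)\,\tilde g_z(y0)+\nu_z(1\mid y)\,\tilde g_z(y1)} .$$

Both values are at least $\theta/(1+B)$. We round them to $O(\log t)$ binary digits, keeping their sum equal to $1$, so that each retains at least a $1-\frac1{4N}$ fraction of its value. After reading $b$, the predictor moves to the state $((z,yb),\Lambda)$ if $yb$ is critical for $z$, and to $(z,yb)$ otherwise. For every tape, this defines a distribution $P_\rho$ and takes time $\mathsf{poly}(t)$.

*Analysis.* By (3) and the accuracy of $\tilde g$, the probability assigned to $b$ is at least

$$\Big(1-\frac1{4N}\Big)\frac{1-\frac1{8N}}{1+\frac1{8N}}\cdot\nu_z(b\mid y)\frac{g_z(yb)}{g_z(y)}\ \ge\ \Big(1-\frac1{2N}\Big)\nu_z(b\mid y)\frac{g_z(yb)}{g_z(y)} .\tag{4}$$

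Fix any $x\in\{0,1\}^N$. The predictor cuts $x$ into nonempty blocks $y_1,\dots,y_m$. Write $z_j=y_{<j}$. For $j<m$, the block $y_j$ is critical for $z_j$.

Whenever a bit is predicted, the current string $y$ is not critical. This follows from the transition rule if $y\ne\Lambda$, and from Lemma 5.3 otherwise. Consequently no block $y_j$ is bad for $z_j$.

Multiply (4) over all $N$ bits. The ratios telescope within each block, and $(1-\frac1{2N})^N\ge\frac12$. Therefore

$$P_\rho(x)\ \ge\ \frac12\prod_{j=1}^m\nu_{z_j}(y_j)\frac{g_{z_j}(y_j)}{g_{z_j}(\Lambda)}\ \ge\ \frac{B^{m-1}}{2\cdot8^m}\prod_{j=1}^mw_{z_j}(y_j)\ \ge\ \frac1{2B}\Big(\frac B{8t^a}\Big)^m\mathrm Q^t(x)\ =\ \frac{\mathrm Q^t(x)}{16\,t^a}.$$

All three parts of the tape have the required properties with probability at least $0.997$. They are used only for estimating expectations, so optimal generators make them unnecessary. □

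*Proof of Corollary 2.2.* By Proposition 4.1, $\mathcal D_n\le\mathsf{poly}(n)\cdot\mathrm Q^t$ for some $t=\mathsf{poly}(n)$. Apply Theorems 4.1 and 5.1 with $N=n$. The cumulative probability of a string is a sum of at most $n+1$ prefix probabilities, each of which is computable in polynomial time. □

## 6 Learning Nearly Shortest Programs

**Theorem 6.1.** *If $\mathrm{GapK^t}\text{-vs-K}\in\mathsf{prBPP}$, then there is a public-coin Occam learner that uses $O((s+\log(t/\epsilon))^2/\epsilon^2)$ samples. If optimal generators also exist, the public coins can be removed. In both cases, the next-bit probabilities of the learned distribution are exactly computable in time $\mathsf{poly}(t/\epsilon)$.*

Together with Theorem 4.1, this proves Theorem 2.1.

We may assume $\epsilon^{-1}\in\mathbb N$. Put $u=t/\epsilon$ and $H=u^5$. By increasing $t$, we may also assume that $u$ exceeds any required absolute constant. Fix a distribution $\mu$ with an $(s,t)$-sampler. For a sequence $x$ of $n$-bit strings, let $P_\rho[x]$ be the distribution of the next $n$ bits under $P_\rho$, given the prefix $x$.

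### 6.1 Learning with a Long Hypothesis

**Lemma 6.1.** *There are $T=\mathsf{poly}(u)$ and an integer $d=s+O(\log u)$, both determined by the parameters, such that the universal predictor with time bound $T$ and length $nH$ has the following property. For at least a $0.99$ fraction of tapes $\rho$, which we call* good*, and for all $k\le H$,*

$$P_\rho(x)\ge2^{-d}\mu^k(x)\quad\text{for all }x\in(\{0,1\}^n)^k,\tag{5}$$

$$\Pr_{i\sim[k],\,x\sim\mu^k}\big[\,\mathrm{KL}(\mu\,\|\,P_\rho[x_{<i}])\le100\,d/k\,\big]\ge0.99 .\tag{6}$$

*Proof.* Consider the sampler that guesses a length at most $s$ and a program of that length. It runs the program $H$ times independently for $t$ steps, truncates or pads each output to $n$ bits, and concatenates the results. It has length $O(\log u)$ and outputs $x$ with probability at least $2^{-s}u^{-O(1)}\mu^H(x)$.

Proposition 4.1 and Theorem 5.1 give (5) for $k=H$. Summing over suffixes gives it for smaller $k$. By the chain rule for KL divergence,

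$$\sum_{i=1}^k\mathbb E_x\,\mathrm{KL}(\mu\,\|\,P_\rho[x_{<i}])=\mathbb E_{x\sim\mu^k}\log\frac{\mu^k(x)}{P_\rho(x)}\le d .$$

Markov's inequality gives (6). □

Let $m$ and $M$ be the least powers of two satisfying

$$m\ge1600\,d/\epsilon^2,\qquad M\ge10^6\,dm .$$

Then $M=O(d^2/\epsilon^2)=O(u^4)$, so $m\le M\le H$.

The learner chooses a private tape $\rho_0$ and an index $i\sim[M]$. It draws $i-1$ samples $x_{<i}$ and defines the *teacher* $h_0=P_{\rho_0}[x_{<i}]$. These are the only samples it uses.

By (6), with probability at least $0.98$ we have $\mathrm{KL}(\mu\|h_0)\le10^{-4}/m$. Additivity of KL divergence and Pinsker's inequality then give

$$\Delta(\mu^m,h_0^m)\le0.01,\qquad\Delta(\mu,h_0)\le\epsilon/8 .\tag{7}$$

The teacher can be sampled and evaluated exactly in time $\mathsf{poly}(u)$.

### 6.2 Finding a Training Set with a Short Description

Choose $\beta=\mathsf{poly}(u)$ so that all outputs of the predictor are multiples of $2^{-\beta}$, and let $L=nm\beta$. Define $G_\rho\colon\{0,1\}^L\to(\{0,1\}^n)^m$ as follows. It reads its input as $nm$ integers in $[0,2^\beta)$ and generates one bit for each. After the prefix $y$, it outputs $1$ if and only if the next integer is less than $2^\beta P_\rho(1\mid y)$.

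Every $x$ has exactly $2^LP_\rho(x)$ preimages. They form a product of nonempty intervals, which can be computed from $x$. Thus a polynomial-time procedure $\mathsf{Lift}_\rho(x)$ samples a preimage whose distribution is within $0.01$ of uniform.

Let $\ell=d+14<L$. Write $r\in\{0,1\}^L$ as $(r',\sigma)$ with $|\sigma|=\ell$. For $A\in\mathbb F_2^{(L-\ell)\times\ell}$, define

$$f_A(r)=r'+A\sigma .$$

Two distinct inputs with the same $\sigma$ never collide. Two inputs with different $\sigma$ collide with probability $2^{-(L-\ell)}$ over $A$. Moreover, $v=f_A(r)$ and $\sigma$ determine $r=(v+A\sigma,\sigma)$.

The public string is a uniformly random tuple $\omega=(\rho,A,v,j)$, where $v\in\{0,1\}^{L-\ell}$ and $j\in[m]$. Each $\sigma\in\{0,1\}^\ell$ names a distribution

$$h_{\omega,\sigma}=P_\rho[x_{<j}],\qquad\text{where }x=G_\rho(v+A\sigma,\sigma).$$

Given $\omega$, a program containing $\sigma$ and the parameters can sample from $h_{\omega,\sigma}$, or compute its next-bit probabilities, in time $\mathsf{poly}(u)$. Its length is $\ell+O(\log u)=s+O(\log u)$. It does not contain the teacher or the samples.

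The learner chooses $\sigma$ by the following procedure $\mathsf{Search}(h_0,\omega)$.

1. Construct a circuit $C$ that uses its input as coins to draw $x\sim h_0^m$ and $r\sim\mathsf{Lift}_\rho(x)$, and outputs $f_A(r)$.
2. Run $\mathsf{Inv}(C,v,1^{100})$.
3. Recompute $r$ from the returned coins, and output its last $\ell$ bits.

**Lemma 6.2.** *If (7) holds, then with probability at least $0.92$ over $\omega$ and the coins of $\mathsf{Search}$, its output $\sigma$ satisfies $\Delta(\mu,h_{\omega,\sigma})\le\epsilon/4$.*

*Proof.* Fix a good $\rho$. We compare four distributions of $(A,v,\sigma)$. In each of them $A$ is uniform.

- $\mathcal E_0$: Draw $x\sim\mu^m$ and an exactly uniform preimage $r=(r',\sigma)$ of $x$. Set $v=f_A(r)$.
- $\mathcal E_1$: Do the same with $x\sim h_0^m$ and $r\sim\mathsf{Lift}_\rho(x)$.
- $\mathcal E_2$: Draw $(A,v)$ as in $\mathcal E_1$, and obtain $\sigma$ from $\mathsf{Search}$.
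- $\mathcal E_3$: Draw $(A,v)$ uniformly, and obtain $\sigma$ from $\mathsf{Search}$.

By (7) and the accuracy of $\mathsf{Lift}$, we have $\Delta(\mathcal E_0,\mathcal E_1)\le0.02$. By Lemma 4.1, applied for each $A$, we have $\Delta(\mathcal E_1,\mathcal E_2)\le0.01$.

In $\mathcal E_0$, inequality (5) shows that each $r$ has probability

$$\frac{\mu^m(x)}{2^LP_\rho(x)}\le2^{d-L},\qquad\text{where }x=G_\rho(r).$$

By Lemma 4.3, the pair $(A,v)$ in $\mathcal E_0$ is within $\frac122^{(d-\ell)/2}<0.01$ of uniform. In $\mathcal E_1$ it is therefore within $0.03$ of uniform. This gives $\Delta(\mathcal E_2,\mathcal E_3)\le0.03$, and hence $\Delta(\mathcal E_0,\mathcal E_3)\le0.06$.

In $\mathcal E_0$, the sequence $G_\rho(v+A\sigma,\sigma)$ has distribution exactly $\mu^m$, and $j$ is independent of it. By (6), with probability at least $0.99$,

$$\mathrm{KL}(\mu\,\|\,h_{\omega,\sigma})\le100\,d/m\le\epsilon^2/16 ,$$

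and then $\Delta(\mu,h_{\omega,\sigma})\le\epsilon/4$. So the actual experiment $\mathcal E_3$ succeeds with probability at least $0.93$. Finally, $\rho$ is good with probability at least $0.99$. □

### 6.3 Removing the Public Coins

*Proof of Theorem 6.1.* The public-coin learner constructs $h_0$, runs $\mathsf{Search}$, and outputs the program for $h_{\omega,\sigma}$. By Lemma 6.2 it succeeds with probability at least $0.9$.

Now assume that optimal generators exist. The teacher has full support, so for every distribution $h$,

$$\Delta(h,h_0)=\mathbb E_{y\sim h_0}\max\{0,\ 1-h(y)/h_0(y)\}.$$

The learner draws $\mathsf{poly}(u)$ strings from $h_0$ and lets $\widehat\Delta(\omega,\sigma)$ be the empirical average of this expression for $h=h_{\omega,\sigma}$. There are $2^{\mathsf{poly}(u)}$ pairs $(\omega,\sigma)$. So with probability at least $0.99$, all these estimates are accurate within $\epsilon/8$. Assume this event and (7).

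Consider the circuit that takes $\omega$ and the coins of $\mathsf{Search}$ as input, computes $\sigma$, and accepts if $\widehat\Delta(\omega,\sigma)\le\epsilon/2$. The teacher and the strings just drawn are hard-wired into it. Its size is bounded by a fixed polynomial in $u$, and it has two properties.

- It accepts with probability at least $0.92$, by Lemma 6.2 and because $\epsilon/4+\epsilon/8+\epsilon/8=\epsilon/2$.
- Whenever it accepts, $\Delta(\mu,h_{\omega,\sigma})\le\epsilon/2+\epsilon/8+\epsilon/8<\epsilon$.

Hence the circuit accepts the generator's output on some seed of length $O(\log u)$. The learner finds such a seed by trying all of them. It outputs a program containing the seed, $\sigma$ and the parameters. This program regenerates $\omega$ and samples from $h_{\omega,\sigma}$. It has length $s+O(\log u)$ and runs in time $\mathsf{poly}(u)$. □

*Proof of Corollary 2.1.* The distribution $\mu$ of $(x,f(x))$ has an $(s_f+s_{\mathcal D}+O(\log t),\mathsf{poly}(t))$-sampler. Learn $h$ with $\Delta(h,\mu)\le\epsilon/2$, and predict a label $b$ that maximizes $h(x,b)$. If this label is wrong, then $h(x,f(x))\le h(x,1-f(x))$, so

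$$\mathcal D(x)\le|\mathcal D(x)-h(x,f(x))|+h(x,1-f(x)).$$

Summing over such $x$ bounds the error by $2\Delta(h,\mu)\le\epsilon$. □

## 7 From Learning and Prediction to GapMINKT

*Proof of Theorem 2.2.* Item 1 implies Items 2 and 3 by Theorems 5.1 and 6.1.

For the converses, consider an instance $(x,1^s,1^t)$ with $n=|x|$. We may assume $s\le n+O(1)$, since otherwise it is not a no-instance. By increasing $t$, we may then assume $n,s\le t$.

It suffices to give a polynomial-time test that accepts with probability at least $1/2$ when $\mathrm K^t(x)\le s$, and that satisfies

$$\sum_{x\in\{0,1\}^n}\Pr[\text{the test accepts }x]\le2^s\,t^{O(1)} .\tag{8}$$

Indeed, the strings accepted with probability at least $1/4$ then form a set of size $2^st^{O(1)}$ that is computable from $n,s,t$. Each of them has $\mathrm K(x)\le s+O(\log t)$. Repeating the test separates acceptance probability $1/2$ from $1/4$.

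*Item 2 implies Item 1.* Apply Proposition 4.1 to the sampler that runs a random program of length at most $s$ for $t$ steps. It follows that, for some $T=\mathsf{poly}(t)$ and some constant $c'$, the predictor with time bound $T$ gives each yes-instance probability at least $2^{-s}t^{-c'}$, for a $0.99$ fraction of tapes. Choose $\rho$ at random, and accept if $P_\rho(x)\ge2^{-s}t^{-c'}$. For each $\rho$, at most $2^st^{c'}$ strings are accepted. This gives (8).

*Item 3 implies Item 1.* For a yes-instance, the point mass at $x$ has an $(s+O(1),\mathsf{poly}(t))$-sampler. Run the learner on copies of $x$ with $\epsilon=1/4$. Run its output once on fresh coins. Accept if that program respects the promised length and time bounds and prints $x$.

A yes-instance is accepted with probability at least $\frac23\cdot\frac34=\frac12$. Once $\omega$ and the fresh coins are fixed, each program prints at most one string. There are $2^st^{O(1)}$ programs of the permitted length, which gives (8). □

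## 8 Noise-Tolerant Learning Is as Hard as NP

We use the hardness of approximating the minimum distance of a linear code.

**Theorem 8.1** ([DMS03; CW12]). *For every constant $g\ge1$, the following promise problem is* NP*-hard. The input consists of vectors $a_1,\dots,a_q\in\mathbb F_2^k$ and an integer $w\ge1$. For $e\in\mathbb F_2^k$, let $\mathrm{wt}(e)=|\{j:a_j^{\mathsf T}e=1\}|$. In a yes-instance, some nonzero $e$ has $\mathrm{wt}(e)\le w$. In a no-instance, every nonzero $e$ has $\mathrm{wt}(e)>gw$.*

*Proof of Theorem 2.3.* Item 2 clearly implies Item 3.

*Item 3 implies Item 1.* Let $C\in\mathbb N$ be the tolerance constant, and take an instance of Theorem 8.1 with $g=4C$. Append zero vectors so that $q$ is a power of two and $\epsilon:=Cw/q\le1/4$. Let $\lambda=(qk)^{c}$ for a sufficiently large constant $c$, depending on $\gamma$.

Choose a uniformly random matrix $F\in\mathbb F_2^{k\times\lambda}$. Let $\mathcal D$ be uniform over the $q$ pairs $(j,a_j^{\mathsf T}F)$. Run the learner on $\mathcal D$ with accuracy $\epsilon$ and with

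$$s=(k-1)\lambda+O(qk+\log\lambda),\qquad t=\mathsf{poly}(\lambda).$$

Reject if its output exceeds the promised length $\ell=s+s^{1-\gamma}+O(\log(t/\epsilon))$. Otherwise run the output program $R=10q^2$ times, each time within its promised time bound. Accept if at most $4Cw$ of the $q$ pairs fail to appear.

Suppose the instance is a yes-instance with witness $e$. Choose $i$ with $e_i=1$, and let $F'=F+eF_i$, where $F_i$ is the $i$-th row of $F$. The $i$-th row of $F'$ is zero. Thus the uniform distribution $\mu$ over the pairs $(j,a_j^{\mathsf T}F')$ has an $(s,t)$-sampler.

We have $a_j^{\mathsf T}F'=a_j^{\mathsf T}F$ whenever $a_j^{\mathsf T}e=0$, so $\Delta(\mathcal D,\mu)\le w/q=\epsilon/C$. With probability at least $2/3$, the learned distribution $h$ therefore satisfies $\Delta(h,\mathcal D)\le2\epsilon$. In that case, at most $4\epsilon q=4Cw$ of the pairs have probability less than $1/(2q)$ under $h$. All the others appear, except with probability at most $q\exp(-5q)<0.01$. So we accept with probability greater than $0.6$.

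Now suppose the instance is a no-instance. If we accept, the vectors $a_j$ whose pairs appear must span $\mathbb F_2^k$. Otherwise, a nonzero vector orthogonal to all of them would have weight at most $4Cw$. Hence $F$ is determined by $k$ of the $R$ outputs.

Fix the public string and the coins of the $R$ runs, which are independent of $F$. Every matrix that can lead to acceptance is specified by a program of length at most $\ell$ and $k$ indices in $[R]$. The acceptance probability is thus at most

$$2^{\ell+1}R^k\,2^{-k\lambda}\le2^{-\lambda+s^{1-\gamma}+O(qk+\log\lambda)}=o(1).$$

Here we used $s=O(k\lambda)$, which gives $s^{1-\gamma}=o(\lambda)$ for large $c$. It follows that $\mathsf{NP}\subseteq\mathsf{BPP}$.

*Item 1 implies Item 2.* If $\mathsf{NP}\subseteq\mathsf{BPP}$, then $\mathsf{PH}\subseteq\mathsf{BPP}$ [Zac88]. So it suffices to implement the minimum-distance estimator [Yat85] with a PH oracle. We take $C=8$.

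For an $(s,t)$-sampler $\Pi$, let $\mu_\Pi$ be its distribution. Approximate counting [Sto85] computes deterministically, with a PH oracle, values $\tilde\mu_\Pi(x)$ within a factor $1\pm\epsilon/100$ of $\mu_\Pi(x)$. For each pair of samplers, let $W_{\Pi,\Pi'}=\{x:\tilde\mu_\Pi(x)>\tilde\mu_{\Pi'}(x)\}$. Then

$$\mu_\Pi(W_{\Pi,\Pi'})-\mu_{\Pi'}(W_{\Pi,\Pi'})\ge\Delta(\mu_\Pi,\mu_{\Pi'})-\epsilon/50 .\tag{9}$$

The probability of each such set under each sampler can likewise be approximated within $\epsilon/100$.

Draw $O(s/\epsilon^2)$ samples. With probability at least $0.9$, the empirical frequencies of all the at most $2^{2s+2}$ sets are within $\epsilon/100$ of their probabilities under $\mathcal D$. Use the oracle to find an $(s,t)$-sampler $\Pi$ whose approximate probabilities for all these sets are within $\epsilon/4$ of the empirical frequencies.

The sampler of $\mu$ qualifies, because $\epsilon/8+\epsilon/50\le\epsilon/4$. By (9), every qualifying $\Pi$ satisfies $\Delta(\mu_\Pi,\mu)\le\epsilon/4+\epsilon/8+\epsilon/25<\epsilon$. □

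## References

[BC91] A. Barron and T. Cover. "Minimum Complexity Density Estimation". *IEEE Trans. Inf. Theory*, 1991.

[BCGL92] S. Ben-David, B. Chor, O. Goldreich, and M. Luby. "On the Theory of Average Case Complexity". *J. Comput. Syst. Sci.*, 1992.

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. "Occam's Razor". *Inf. Process. Lett.*, 1987.

[BFP05] H. Buhrman, L. Fortnow, and A. Pavan. "Some Results on Derandomization". *Theory Comput. Syst.*, 2005.

[BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. "Stability Is Stable: Connections between Replicability, Privacy, and Adaptive Generalization". *STOC*, 2023.

[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. "Learning Algorithms from Natural Proofs". *CCC*, 2016.

[CW12] Q. Cheng and D. Wan. "A Deterministic Reduction for the Gap Minimum Distance Problem". *IEEE Trans. Inf. Theory*, 2012.

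[DMS03] I. Dumer, D. Micciancio, and M. Sudan. "Hardness of Approximating the Minimum Distance of a Linear Code". *IEEE Trans. Inf. Theory*, 2003.

[FQJIKW26] M. Finzi, S. Qiu, Y. Jiang, P. Izmailov, J. Z. Kolter, and A. G. Wilson. "From Entropy to Epiplexity: Rethinking Information for Computationally Bounded Intelligence". Preprint, 2026.

[GHLLO26] H. Goldberg, J. Hu, Z. Lu, J. Lyu, and I. C. Oliveira. "The Gap Between Average-Case and Worst-Case Complexity". arXiv:2610.19162, 2026.

[GK23] H. Goldberg and V. Kabanets. "Improved Learning from Kolmogorov Complexity". *CCC*, 2023.

[GNO26] H. Goldberg, M. Nanashima, and I. C. Oliveira. "Learning, Compression, and Meta-Complexity". arXiv:2610.16535, 2026.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. "A Pseudorandom Generator from any One-way Function". *SIAM J. Comput.*, 1999.

[Hir18] S. Hirahara. "Non-black-box Worst-case to Average-case Reductions within NP". *FOCS*, 2018.

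[Hir20] S. Hirahara. "Non-Disjoint Promise Problems from Meta-Computational View of Pseudorandom Generator Constructions". *CCC*, 2020.

[Hir22] S. Hirahara. "NP-Hardness of Learning Programs and Partial MCSP". *FOCS*, 2022.

[HJMR10] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. "The Communication Complexity of Correlation". *IEEE Trans. Inf. Theory*, 2010.

[HLN24] S. Hirahara, Z. Lu, and M. Nanashima. "Optimal Coding for Randomized Kolmogorov Complexity and Its Applications". *FOCS*, 2024.

[HN21] S. Hirahara and M. Nanashima. "On Worst-Case Learning in Relativized Heuristica". *FOCS*, 2021.

[HN23] S. Hirahara and M. Nanashima. "Learning in Pessiland via Inductive Inference". *FOCS*, 2023.

[HN25] S. Hirahara and M. Nanashima. "Complexity-Theoretic Universal Inductive Inference". *ECCC* TR25-092, Revision 1.

[HPH19] M. Havasi, R. Peharz, and J. M. Hernández-Lobato. "Minimal Random Code Learning: Getting Bits Back from Compressed Model Parameters". *ICLR*, 2019.

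[IL89] R. Impagliazzo and M. Luby. "One-way Functions are Essential for Complexity Based Cryptography". *FOCS*, 1989.

[Imp95] R. Impagliazzo. "A Personal View of Average-Case Complexity". *Structure in Complexity Theory*, 1995.

[KK25] V. Kabanets and A. Kolokolova. "Chain Rules for Time-Bounded Kolmogorov Complexity". *ECCC* TR25-089.

[KMRRSS94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. "On the Learnability of Discrete Distributions". *STOC*, 1994.

[Ko91] K.-I. Ko. "On the Complexity of Learning Minimum Time-Bounded Turing Machines". *SIAM J. Comput.*, 1991.

[PV88] L. Pitt and L. Valiant. "Computational Limitations on Learning from Examples". *J. ACM*, 1988.

[Sol64] R. Solomonoff. "A Formal Theory of Inductive Inference, Parts I and II". *Inf. Control*, 1964.

[Sto85] L. Stockmeyer. "On Approximation Algorithms for #P". *SIAM J. Comput.*, 1985.

[Yat85] Y. Yatracos. "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy". *Ann. Statist.*, 1985.

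[Zac88] S. Zachos. "Probabilistic Quantifiers and Games". *J. Comput. Syst. Sci.*, 1988.
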